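# Minimax Exponents over Sobolev Classes for Hidden Markov Models with an Arbitrary Known Emission Kernel.

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary Markov chain on $[0,1]$ is observed through a known emission kernel $T$, on which nothing is assumed. The density of two consecutive states lies in a Sobolev ball of order $\sigma>1$, the stationary density is bounded below, and the maximal correlations have a bounded sum. For squared $L^2$ loss, we prove that minimax rates $n^{-1/a}$ for the stationary density and $n^{-1/b}$ for the transition density occur together for some $T$ if and only if $a\ge 1+1/(2\sigma)$ and $2a-1\le b\le a^2$. The rates known for ordinary smooth additive noise satisfy $b=2a-1$, so no emission kernel improves on that relation. For reversible chains, the transition density can always be estimated with risk $O(n^{-1/(4a)})$. For $a>4$ and suitable kernels, this is polynomially smaller than the minimax risk based on $n$ independent pairs of consecutive observations.

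## 1 Introduction.

Let $X=(X_i)$ be a stationary Markov chain with stationary density $f(x)$ and transition density $\pi(x,y)$. Suppose that, given $X$, the observations $Y_1,\dots,Y_n$ are independent with laws $T(X_i,\cdot)$, where $T$ is a known kernel. The density of $Y_1$ is the image of $f$ under a linear operator $K$. That of $(Y_1,Y_2)$ is the image of $F(x,y)=f(x)\pi(x,y)$ under $K\otimes K$. Clémençon (2003) starts from this description for a general $T$, regards the general problem as out of reach, and turns to convolution operators. We return to the general problem and ask how much harder $\pi$ is to estimate than $f$.

### 1.1 Additive noise: the difficulty doubles.

Let $Y_i=X_i+\varepsilon_i$, with a noise whose Fourier transform decays like $|w|^{-\alpha}$. Using the wavelet-vaguelette decomposition (WVD) of Donoho (1995), Clémençon (2003) obtains rates over Besov classes. For Sobolev smoothness $\sigma$ and squared $L^2$ loss they are, up to logarithms, $n^{-1/a}$ for $f$ and $n^{-1/b}$ for $\pi$, where

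$$a=1+\frac{2\alpha+1}{2\sigma},\qquad b=1+\frac{2\alpha+1}{\sigma}=2a-1 .$$

He also states matching lower bounds, and refers to his thesis for a proof. The first rate is the deconvolution rate of J. Fan (1991). Lacour (2008a) removed the logarithmic loss and treated supersmooth noise, and Lacour (2008b) dispensed with the smoothness of $f$.

Thus the excess $a-1$ over the parametric exponent doubles on passing from $f$ to $\pi$. The arguments use a basis adapted both to the operator and to the smoothness class. A link of this kind is also assumed in the theory of Hilbert scales (Mair & Ruymgaart (1996)) and in multidimensional sequence models (Ingster, Laurent & Marteau (2014)). The minimax theory for unknown emission densities (De Castro, Gassiat & Lacour (2016), Abraham, Gassiat & Naulet (2023)) concerns finitely many hidden states.

### 1.2 Arbitrary kernels: between doubling and squaring.

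We assume no such link. We consider chains on $[0,1]$ with $F$ in a Sobolev ball of order $\sigma>1$, $f$ bounded below and a uniform mixing bound, and we use squared $L^2$ loss. In this setting the pairs of minimax exponents that occur are exactly

$$a\ge 1+\frac1{2\sigma},\qquad 2a-1\le b\le a^2. \tag{1}$$

The two bounds on $b$ come from nonasymptotic inequalities whose constants do not depend on $T$. The upper end is reached by an elementary kernel that is blind to one step function.

The lower bound has to account for the whole trajectory, because the reduction to $K\otimes K$ can lose a power of $n$. We prove such a loss for reversible chains, by estimating the three-step operator and taking its cube root. For finite state spaces, the use of long blocks to compensate for a deficient emission matrix is familiar (Allman, Matias & Rhodes (2009)).

Our first step describes the minimax risk for $f$ by a variational quantity. It adapts to density estimation the near-optimality of linear estimators over ellipsoids, due to Pinsker (1980) and Donoho, Liu & MacGibbon (1990), and for general operators to Juditsky & Nemirovski (2018) and Pathak, Wainwright & Xiao (2024). Our contribution is the comparison between $f$ and $\pi$, which to our knowledge is new.

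### 1.3 Contents.

Subsection 2.1 describes the model and 2.2 introduces a measure of ill-posedness for $T$. Two estimators are given in 2.3, and the results are stated in 2.4. Section 3 contains the proofs.

## 2 Estimation of the stationary and transition densities through an arbitrary kernel.

### 2.1 Statistical model.

We write $\|\cdot\|$ for $L^2$ norms, and $\|\cdot\|_{op}$, $\|\cdot\|_{HS}$ for operator and Hilbert-Schmidt norms. The subspace of centered functions is $L^2_0$. We fix $\sigma>1$, $R>1$, $0<\chi<1$ and $M>0$.

**Smoothness constraints.** Take a wavelet basis of Cohen, Daubechies & Vial (1993) on $[0,1]$, of regularity greater than $\sigma$, so that $L^2[0,1]=V_J\oplus W_J\oplus W_{J+1}\oplus\cdots$ with $J\ge1$ and $1\in V_J$. Let $P_l$ be the projection onto $V_l=V_J\oplus W_J\oplus\dots\oplus W_{l-1}$. We use the following standard facts.

- $V_l$ has dimension $2^l$. Its elements are continuous and satisfy $\|g\|_\infty\le C2^{l/2}\|g\|$. The $P_l$ are uniformly bounded on $L^\infty$.
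- There are an integer $N$ and a function $\psi$ supported in $[0,N]$ such that $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$ belongs to the basis of $W_j$ for $N\le k\le 2^j-2N$. The other basis elements are supported within $C2^{-j}$ of the endpoints.

Let $\Lambda$ be the identity on $V_J$ and multiplication by $2^{j\sigma}$ on $W_j$. Then $\|(I-P_l)\Lambda^{-1}\|_{op}=2^{-l\sigma}$, and

$$\|F\|_\sigma=\max\{\|(\Lambda\otimes I)F\|,\ \|(I\otimes\Lambda)F\|\}$$

is equivalent to the norm of the Sobolev space $B_{\sigma22}([0,1]^2)$. Summing over levels gives, for $l\ge J$,

$$\|g\|_\infty\le C\big(2^{l/2}\|g\|+2^{l(1/2-\sigma)}\|\Lambda g\|\big),\qquad \|F\|_\infty\le C\|F\|_\sigma . \tag{2}$$

**Assumptions.** Let $F_k$ be the density of $(X_1,X_{k+1})$, so that $F=F_1$, and let $r_k$ be the maximal correlation of this pair. We denote by $\mathcal P$ the class of stationary chains on $[0,1]$ such that

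$$\|F\|_\sigma\le R,\qquad f\ge\chi,\qquad \sum_{k\ge1}r_k\le M .$$

On $\mathcal P$ we have $\|\Lambda f\|\le R$, and $f$, $\pi$ and the $F_k$ are uniformly bounded. The first two conditions imply $r_k^2\le C\|F_k-f\otimes f\|_{L^1}$, so the third holds for some $M$ when the chain is aperiodic and geometrically regular. The subclass of reversible chains, those with $F$ symmetric, is $\mathcal P^{rev}$.

By (2) we can fix $c_0\in(0,1]$ with two properties.

- If $g$ is centered and $\|\Lambda g\|\le c_0$, then $1+g\ge1/2$ and the i.i.d. sequence with density $1+g$ is in $\mathcal P$.
- If both marginals of $h$ vanish and $\|h\|_\sigma\le c_0$, then $\|h\|_\infty\le1/32$ and the chain with $\pi=F=1+h$ is in $\mathcal P$. Here $r_k\le\|h\|^k$.

**The model.** Let $T$ be any Markov kernel from $[0,1]$ to a countably generated measurable space. Put $gT=\int g(x)T(x,\cdot)dx$, $m=1T$ and

$$Kg=\frac{d(gT)}{dm}.$$

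When $X_1$ is uniform, $Kg(Y_1)=E(g(X_1)\mid Y_1)$. Hence $K:L^2[0,1]\to L^2(m)$ is a positive contraction that preserves integrals, with $K1=1$. Its tensor powers map joint densities of hidden states to those of the corresponding observations.

The minimax risks based on $Y_1,\dots,Y_n$ are

$$\mathcal R^{(1)}_n=\inf_{\hat f}\sup_{\mathcal P}E\|\hat f-f\|^2,\qquad \mathcal R^{(2)}_n=\inf_{\hat\pi}\sup_{\mathcal P}E\|\hat\pi-\pi\|^2 .$$

We write $\mathcal R^{rev}_n$ for the minimax risk for $\pi$ over $\mathcal P^{rev}$. We write $\mathcal R^{pair}_n$ for the minimax risk for $\pi$ over $\mathcal P^{rev}$ when the data are instead $n$ independent copies of $(Y_1,Y_2)$.

### 2.2 The ill-posedness of the operator $K$.

**Definition 1** *For $t\ge1$, call a linear map $U:\mathbb R^D\to L^2_0[0,1]$, with $D$ arbitrary, $t$-admissible if $\|\Lambda U\|_{HS}\le1$ and $\|KU\|_{op}^2\le1/t$. Let $\rho(t)$ be the supremum of $\|U\|_{HS}^2$ over these maps.*

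The function $\rho$ is nonincreasing, and

$$1/t\le\rho(t)\le1,\qquad \rho(t)\ge c\,t^{-2\sigma/(2\sigma+1)} . \tag{3}$$

For the first lower bound, use a centered vector of $V_J$ of norm $t^{-1/2}$. For the second, use $2^{-j(\sigma+1/2)}$ times an isometry onto $W_j$, with $j\ge J$ minimal such that $2^{j(2\sigma+1)}\ge t$.

For an operator $B:L^2(m)\to L^2[0,1]$, put

$$e(B)=\|(BK-I)\Lambda^{-1}\|_{op}.$$

The following approximate inverses take the place of the WVD.

**Lemma 2** *For every $t\ge1$ there is an operator $B_t$ with $e(B_t)^2\le\rho(t)$ and $\|B_t\|_{HS}^2\le 2t\rho(t)$.*

**Example 3** *With probability $1/2$, let $Y_i=X_i$. Otherwise let $Y_i$ be uniform on the half of $[0,1]$ that does not contain $X_i$. Then $m$ is Lebesgue measure and, with $H=1_{[0,1/2)}-1_{[1/2,1]}$,*

$$Kg=\tfrac12\big(g+\langle g,1\rangle-\langle g,H\rangle H\big).$$

*Thus $KH=0$, while $K$ is boundedly invertible on the orthogonal complement of $H$.*

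### 2.3 Two algorithms for estimating the transition density.

A Hilbert-Schmidt operator $B$ on $L^2(m)$ can be written $Bg=\int\xi_B(y)g(y)m(dy)$, where $\xi_B$ takes values in the target space and $\int\|\xi_B\|^2dm=\|B\|_{HS}^2$. The same is true of a Hilbert-Schmidt operator $\mathbf B:L^2(m\otimes m)\to L^2([0,1]^2)$. Define

$$\hat f[B]=\frac1n\sum_{i=1}^n\xi_B(Y_i),\qquad \hat F_k[\mathbf B]=\frac1{n-k}\sum_{i=1}^{n-k}\xi_{\mathbf B}(Y_i,Y_{i+k}).$$

#### 2.3.1 A quotient estimator with two resolutions.

**Algorithm 4** [1] *Compute $\hat f[B_n]$ and truncate it to $[\chi,\sup_{\mathcal P}\|f\|_\infty]$. Call the result $\hat f$.*

[2] *With $t=1/\rho(n)$, compute $\hat F=\hat F_1[B_n\otimes B_t]$.*

[3] *Return $\hat\pi(x,y)=\hat F(x,y)/\hat f(x)$.*

#### 2.3.2 A cube root estimator for reversible chains.

Suppose $\rho(t)\le Ct^{-1/a}$. Put $v_n=n^{-1/a}\log^2n$ and $\tau=v_n^{(2\sigma+1)/(12\sigma+4)}$. Let $\varphi(z)$ be the real cube root of $z$ if $|z|\ge\tau^3$, and $z/\tau^2$ otherwise.

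**Algorithm 5** [1] *Compute $\hat f$ as in Algorithm 4.*

[2] *Let $A_{-1}=0$, $A_i=B_{4^{ai}}$ for $i\ge0$, and $l=\lceil a^{-1}\log_4n\rceil$. Compute $\hat F_3[\mathbf B]$, where $\mathbf B$ is the combination of Smolyak (1963),*

$$\mathbf B=\sum_{i=0}^l(A_i-A_{i-1})\otimes A_{l-i}.$$

[3] *Let $Z$ be the integral operator whose kernel is the symmetric part of $\hat F_3[\mathbf B]/(\hat f\otimes\hat f)^{1/2}$. Apply $\varphi$ to its eigenvalues, and call $\hat Q$ the kernel of $\varphi(Z)$.*

[4] *Return $\hat\pi(x,y)=\hat Q(x,y)(\hat f(y)/\hat f(x))^{1/2}$.*

#### 2.3.3 Insights.

Suppose that $Ku$ is very close to $\epsilon Kw$, where $u$ is fairly smooth, $w$ is rough and $\epsilon$ is small. The perturbation $u-\epsilon w$ is nearly invisible, but the smoothness constraint may exclude it. In two dimensions, $u\otimes u-\epsilon^2w\otimes w$ is nearly invisible too. The small factor now appears twice, whereas $\|\cdot\|_\sigma$ charges for the roughness of $w$ only once. This is how $b$ can exceed $2a-1$.

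The density $F_3$, on the other hand, is controlled in the norm given by $\Lambda\otimes\Lambda$, which charges twice. Algorithm 5 exploits this.

### 2.4 Asymptotics of minimax risks.

In Theorems 6 and 7, the constants $c,C>0$ depend only on $\sigma,R,\chi,M$ and the wavelet basis. Elsewhere they may also depend on the exponents and on the constants in the hypotheses.

#### 2.4.1 Lower bounds.

**Theorem 6** *For every kernel $T$ and every $n\ge2$, we have $\mathcal R^{(1)}_n\ge c\rho(n)$, and*

$$\mathcal R^{(2)}_n\ge\mathcal R^{rev}_n\ge c\rho(t)\qquad\text{for all }t\ge1\text{ such that }n\le t^2\rho(t).$$

#### 2.4.2 Upper bounds.

**Theorem 7** *For every kernel $T$ and every $n\ge2$, Algorithm 4 satisfies*

$$\sup_{\mathcal P}E\|\hat f-f\|^2\le C\rho(n),\qquad \sup_{\mathcal P}E\|\hat\pi-\pi\|^2\le C\rho\big(1/\rho(n)\big).$$

In particular $\mathcal R_n^{(1)}\asymp\rho(n)$, uniformly in $T$. If $\mathcal R^{(1)}_n\asymp n^{-1/a}$, then taking $t$ to be a large multiple of $n^{a/(2a-1)}$ in Theorem 6 gives

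$$c\,n^{-1/(2a-1)}\le\mathcal R^{rev}_n\le\mathcal R^{(2)}_n\le C\,n^{-1/a^2}. \tag{4}$$

#### 2.4.3 Sharpness.

**Theorem 8** *Let $a,b>0$. There is a kernel $T$ with $\mathcal R^{(1)}_n\asymp n^{-1/a}$ and $\mathcal R^{(2)}_n\asymp n^{-1/b}$ if and only if (1) holds. In that case $T$ can be chosen from $[0,1]$ to $[0,1]$, and such that $\mathcal R^{pair}_n\asymp n^{-1/b}$ as well.*

For instance, take $a=1+1/(2\sigma)$ and $b=a^2$. Then $f$ can be estimated at the same rate as from direct observations. The rate for $\pi$ is $n^{-4\sigma^2/(2\sigma+1)^2}$, polynomially slower than the direct rate $n^{-\sigma/(\sigma+1)}$.

**Proposition 9** *In Example 3, with $a=2\sigma/(2\sigma-1)$, we have $\mathcal R^{(1)}_n\asymp n^{-1/a}$ and $\mathcal R^{(2)}_n\asymp\mathcal R^{rev}_n\asymp n^{-1/a^2}$.*

#### 2.4.4 Beyond consecutive pairs.

**Theorem 10** *Let $T$ be any kernel with $\mathcal R^{(1)}_n=O(n^{-1/a})$. Then Algorithm 5 satisfies*

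$$\sup_{\mathcal P^{rev}}E\|\hat\pi-\pi\|^2=O\Big((n^{-1/a}\log^2n)^{\sigma/(3\sigma+1)}\Big)=O\big(n^{-1/(4a)}\big).$$

*Consequently, for every $a>4$ there is a kernel for which $\mathcal R^{pair}_n\asymp n^{-1/a^2}$ while $\mathcal R^{rev}_n=O(n^{-1/(4a)})$.*

**Remark 11** *The estimators are not adaptive to $\sigma$, and we do not claim that the exponent in Theorem 10 is optimal. The kernels of Theorem 8 and Proposition 9 have an atom and are not convolutions. We do not know whether $b>2a-1$ can occur with additive noise.*

## 3 Proofs.

### 3.1 Proofs of Lemma 2 and Theorem 7.

**Proof of Lemma 2.** We first work on centered functions, which $K$ and $\Lambda$ preserve. Let $B$ range over the weakly compact convex set $\{\|B\|_{HS}^2\le t\}$. Let $S$ range over the positive operators on $L_0^2[0,1]$ with finite rank and trace at most one. The function

$$\Phi(B,S)=\|(BK-I)\Lambda^{-1}S^{1/2}\|_{HS}^2+t^{-1}\|B\|_{HS}^2$$

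is convex and weakly lower semicontinuous in $B$, and affine in $S$. Under these conditions the minimax theorem of K. Fan (1953) gives

$$\min_B\{e(B)^2+t^{-1}\|B\|^2_{HS}\}=\min_B\sup_S\Phi=\sup_S\min_B\Phi .$$

Fix $S$ and write $\Lambda^{-1}S\Lambda^{-1}=VV^*$, with $V:\mathbb R^D\to L^2_0$ and $\|\Lambda V\|_{HS}\le1$. After a rotation of $\mathbb R^D$, the columns $g_i$ of $V$ have orthogonal images $Kg_i$, with norms $s_i$. Take

$$B=\sum_{i:\,ts_i^2>1}s_i^{-2}\langle Kg_i,\cdot\rangle g_i .$$

Then $\|B\|_{HS}^2\le t\sum\|g_i\|^2\le t$, and

$$\Phi(B,S)=\sum_i\min\{1,(ts_i^2)^{-1}\}\|g_i\|^2\le\rho(t),$$

because the map with columns $\min\{1,(ts_i^2)^{-1/2}\}g_i$ is $t$-admissible. So some $B$ satisfies $e(B)^2+t^{-1}\|B\|_{HS}^2\le\rho(t)$. Extending it by $B1=1$ leaves $e(B)$ unchanged and adds $1\le t\rho(t)$ to $\|B\|_{HS}^2$. ■

**Lemma 12** *(Moment bounds) On $\mathcal P$, for $k\in\{1,3\}$ and $n>k$, the estimator $\hat F_k[\mathbf B]$ has mean $\mathbf B(K\otimes K)F_k$ and integrated variance at most $C\|\mathbf B\|_{HS}^2/n$. Likewise $\hat f[B]$ has mean $BKf$ and integrated variance at most $C\|B\|^2_{HS}/n$. For $k=1$, the same holds for averages over independent pairs.*

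**Proof.** The pair $(Y_i,Y_{i+k})$ has density $(K\otimes K)F_k\le C$. This gives the mean, and bounds the second moment of each summand by $C\|\mathbf B\|_{HS}^2$.

Let $i'=i+k+s$ with $s\ge1$. By the Markov property, the covariance of summands $i$ and $i'$ equals that of their conditional expectations given $X_{i+k}$ and $X_{i'}$ respectively. Coordinate by coordinate, it is at most $r_s$ times the variance. Summing, and using the Cauchy-Schwarz inequality when $|i-i'|\le k$, gives the bound. The other cases are identical. ■

**Proof of Theorem 7.** Lemma 12 gives

$$E\|\hat f[B]-f\|^2\le C\{e(B)^2+n^{-1}\|B\|_{HS}^2\}. \tag{5}$$

For $B=B_n$ this is at most $C\rho(n)$, and truncation only reduces the error.

Now let $\hat F=\hat F_1[B\otimes B']$, for any Hilbert-Schmidt $B$ and $B'$, and let $\hat\pi=\hat F/\hat f$. We have $|\hat\pi-\pi|\le\chi^{-1}(|\hat F-F|+\pi|\hat f-f|)$ and

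$$BK\otimes B'K-I=(BK-I)\otimes B'K+I\otimes(B'K-I).$$

Therefore

$$E\|\hat\pi-\pi\|^2\le C\big\{e(B)^2\|B'K\|_{op}^2+e(B')^2+n^{-1}\|B\|_{HS}^2\|B'\|_{HS}^2+\rho(n)\big\}. \tag{6}$$

This also holds with independent pairs. Take $B=B_n$ and $B'=B_t$ with $t=1/\rho(n)\in[1,n]$. Since $\|B'K\|_{op}\le\|B'\|_{HS}$, each of the four terms is at most $4\rho(t)$. ■

**Remark 13** *Suppose that the bounds of Lemma 2 are met, up to constants, by operators with $\|B_tK\|_{op}\le C$. This is so whenever a truncated WVD meets them, since $B_tK$ is then an orthogonal projection. Taking $B=B'$ in (6) shows that the lower bound in (4) is then attained.*

### 3.2 Proof of Theorem 6.

Throughout, $\zeta\in[-1,1]^d$ has independent coordinates with density $\frac{15}{16}(1-z^2)^2$, whose Fisher information is $10$. We use the van Trees inequality (see Gill & Levit (1995)) in the following form.

**Lemma 14** *Let the data have a density $p_\zeta$ that is polynomial in $\zeta$, has bounded coefficients, and is bounded away from zero. Suppose that the Fisher information in every unit direction, averaged over $\zeta$, is at most $\mathcal I$. Then, for every linear map $\Gamma$ from $\mathbb R^d$ to a Hilbert space and every estimator $\hat g$,*

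$$E\|\hat g-\Gamma\zeta\|^2\ge\|\Gamma\|_{HS}^2/(10+\mathcal I).$$

**Proof.** Let $q$ be the density of $\zeta$, $v$ a unit vector and $\hat z$ a square integrable statistic. Integration by parts gives $E[(\hat z-\langle v,\zeta\rangle)\,\partial_v\log(qp_\zeta)]=1$. By the Cauchy-Schwarz inequality, $E(\hat z-\langle v,\zeta\rangle)^2\ge1/(10+\mathcal I)$. Apply this, after scaling, to each coordinate of $\Gamma\zeta$ in an orthonormal basis, and sum. ■

The next lemma bounds the information in the whole trajectory. The first term of $\Xi$ comes from consecutive pairs, and the other two from longer blocks.

**Lemma 15** *(Information bound) Let $g$ and $h$ be bounded symmetric functions on $[0,1]^2$ with zero marginals, $g$ deterministic and $h$ random. Suppose that $\|h\|_\infty\le1/32$ and $\sup_xE\|Kh(\cdot,x)\|^4\le\kappa^4$. Given $h$, let $\mathcal I_h$ be the Fisher information at $s=0$ of $Y_1,\dots,Y_n$ under the transition density $1+h+sg$. Then, for a numerical constant $C$,*

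$$E\,\mathcal I_h\le Cn\,\Xi,\qquad \Xi=\|(K\otimes K)g\|^2+\kappa^2\|(K\otimes I)g\|^2+\kappa^4\|g\|^2 .$$

**Proof.** We split the chain, in the manner of Nummelin (1984). With $\beta=1/16$, $h'=h/\beta$ and $g'=g/\beta$,

$$1+h+sg=(1-\beta)\cdot1+\beta(1+h'+sg').$$

Generate each transition by first choosing one of these two components. The law of the choices does not depend on $s$, and revealing them can only increase the information.

Given the choices, the observations fall into independent blocks, each started from the uniform law. A block with $L$ transitions of the second type has density

$$p_s=K^{\otimes(L+1)}\prod_{i=1}^L(1+h'+sg')(x_{i-1},x_i),\qquad p_0\ge2^{-L}.$$

The expected number of such blocks is at most $n\beta^L$.

Expanding the product writes $\partial_sp_s|_{s=0}$ as a sum of $L2^{L-1}$ terms. In each term, one edge $(x_{i-1},x_i)$ carries $g'$, some edges carry $h'$, and the others carry $1$. Maximal runs of consecutive edges carrying $g'$ or $h'$ involve disjoint sets of variables, so the term factorizes over runs. The runs without $g'$ give factors bounded by one.

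Relabel the variables of the run containing $g'$ as $x_0,\dots,x_k$. Since $K$ is a contraction, we obtain an upper bound on the $L^2$ norm of this factor by applying $K$ to $x_0$ and $x_k$ only. We bound by one every $|h'|$ on an interior edge, and put $\omega(x)=\|Kh'(\cdot,x)\|^2$. There are three cases.

- If $k=1$, the squared norm is $\|(K\otimes K)g'\|^2$.
- If $k\ge2$ and $g'$ is on an end edge, by symmetry the first, the squared norm is at most $\int\|Kg'(\cdot,x_1)\|^2\,\omega(x_{k-1})\,dx_1\cdots dx_{k-1}$.
- If $g'$ is on an interior edge $(x_{i-1},x_i)$, the squared norm is at most $\int\omega(x_1)\,g'(x_{i-1},x_i)^2\,\omega(x_{k-1})\,dx_1\cdots dx_{k-1}$.

For all $x,x'$ we have $E\omega(x)\le\beta^{-2}\kappa^2$ and $E[\omega(x)\omega(x')]\le\beta^{-4}\kappa^4$. So every term has mean squared norm at most $\beta^{-6}\Xi$. The mean information of a block is then at most $2^L(L2^{L-1})^2\beta^{-6}\Xi$, and

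$$E\,\mathcal I_h\le n\beta^{-6}\,\Xi\sum_{L\ge1}L^2(8\beta)^L\le Cn\,\Xi .\qquad ■$$

**The stationary density.** Take an $n$-admissible $U$ with $\|U\|_{HS}^2\ge\rho(n)/2$. Rotate its domain so that the columns of $\Lambda U$ are orthogonal. Then $\|\Lambda U\zeta\|\le1$ for all $\zeta$ in the cube, so the i.i.d. sequence with density $f=1+c_0U\zeta$ is in $\mathcal P$. Since $Kf\ge1/2$, the information in a unit direction $v$ is at most $2n\|KUv\|^2\le2$. Lemma 14 gives $\mathcal R^{(1)}_n\ge c_0^2\rho(n)/24$.

**The transition density.** Write $\rho=\rho(t)$, and take a $t$-admissible $U$ with $\|U\|^2_{HS}\ge\rho/2$. We first reduce its dimension.

Let $l\ge J$ be minimal with $2^{-2l\sigma}\le\rho/4$, so that $\rho\le C2^{-2l\sigma}$. Since $\|(I-P_l)U\|_{HS}^2\le\rho/4$, we have $\|P_lU\|_{HS}^2\ge\rho/4$. Restrict $U$ to the orthogonal complement of $\ker P_lU$. It remains admissible, and now

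$$D\le2^l,\qquad \rho/4\le\|U\|^2_{HS}\le\rho .$$

Let $\mathbf u(x)\in\mathbb R^D$ be the vector of the values at $x$ of the columns of $U$. Applying (2) to $Uv$ for unit vectors $v$ gives $|\mathbf u(x)|^2\le C2^{l(1-2\sigma)}$. As $\sigma>1$,

$$D\sup_x|\mathbf u(x)|^2\le C. \tag{7}$$

On the symmetric $D\times D$ matrices, with the Frobenius norm, define

$$\Gamma\Theta(x,y)=\rho^{-1/2}\,\mathbf u(x)^\top\Theta\,\mathbf u(y).$$

This is a restriction of $\rho^{-1/2}U\otimes U$, and

$$\|\Gamma\|_{HS}^2=\frac{\|U\|_{HS}^4+\|U^*U\|_{HS}^2}{2\rho}\ge\frac\rho{32},\qquad \|(\Lambda\otimes I)\Gamma\|_{HS}^2\le\frac{\|\Lambda U\|_{HS}^2\|U\|_{HS}^2}{\rho}\le1 .$$

Choose an orthonormal basis $(\Theta_i)$ of the symmetric matrices such that the functions $(\Lambda\otimes I)\Gamma\Theta_i$ are orthogonal. Put $\Theta=\sum\zeta_i\Theta_i$ and $h=c_0\Gamma\Theta$. Then $h$ is symmetric, has zero marginals and satisfies $\|h\|_\sigma\le c_0$. So $\pi=1+h$ defines a chain in $\mathcal P^{rev}$.

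We have $\|Kh(\cdot,x)\|^2\le(t\rho)^{-1}|\Theta\mathbf u(x)|^2$. The $\zeta_i$ are independent, symmetric and bounded by one, so

$$E|\Theta\mathbf u(x)|^4\le3\Big(\sum_i|\Theta_i\mathbf u(x)|^2\Big)^2\le3D^2|\mathbf u(x)|^4\le C .$$

The second inequality follows by completing $(\Theta_i)$ to an orthonormal basis of all matrices, and the third is (7). Hence Lemma 15 applies with $\kappa^2=C/(t\rho)$.

The derivative of $h$ in a unit direction is $g=c_0\Gamma\Theta'$, where $\Theta'$ has norm one. Since $\|KU\|_{op}^2\le1/t$ and $\|U\|_{op}^2\le\rho$,

$$\|(K\otimes K)g\|^2\le\frac1{t^2\rho},\qquad\|(K\otimes I)g\|^2\le\frac1t,\qquad\|g\|^2\le\rho .$$

All three terms of $\Xi$ are therefore at most $C/(t^2\rho)$. If $n\le t^2\rho$, the mean information is bounded, and Lemma 14 gives $\mathcal R^{rev}_n\ge c\rho$. ■

### 3.3 Proof of Theorem 8.

Necessity follows from (3), Theorem 6 and (4). Conversely, assume (1) and put

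$$\delta_j=2^{-j\sigma},\qquad\epsilon_j=\delta_j^{a-1},\qquad\eta_j=\delta_j^{b-a},\qquad j'=\lceil(2a-1)j\rceil>j .$$

Condition (1) says that

$$\epsilon_j^a\le\eta_j\le\epsilon_j\le2^{-j/2}. \tag{8}$$

**The kernel.** Fix $j_0\ge J$ with $2^{j_0}\ge4N$. For $j\ge j_0$, consider the disjoint intervals $I_j=[N2^{-j},2N2^{-j})$ and the functions

$$u_j=\psi_{j,N},\qquad w_j=2^{-(j'-j)/2}\sum_{i=0}^{2^{j'-j}-1}\psi_{j',\,N(2^{j'-j}+i)} .$$

They are centered, orthonormal and supported in $I_j$. Both are bounded by $2^{j/2}\|\psi\|_\infty$, since the terms of $w_j$ do not overlap. Moreover $\Lambda u_j=\delta_j^{-1}u_j$, and $\Lambda w_j=2^{j'\sigma}w_j$ with $\delta_j^{1-2a}\le2^{j'\sigma}\le C\delta_j^{1-2a}$.

Let $\gamma=(1+2N\|\psi\|_\infty^2)^{-1}$. For $x\in I_j$ define

$$T(x,dy)=\gamma\,\mathrm{Dirac}_x(dy)+1_{I_j}(y)\Big\{\frac{1-\gamma}{|I_j|}+\gamma u_j(x)\big(\epsilon_jw_j(y)-(1-\eta_j)u_j(y)\big)\Big\}dy .$$

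For all other $x$, let $T(x,\cdot)=\mathrm{Dirac}_x$. The choice of $\gamma$ makes the braces nonnegative. So $T$ is a Markov kernel, $m$ is Lebesgue measure, and

$$Ku_j=\gamma(\eta_ju_j+\epsilon_jw_j),\qquad Kw_j=\gamma w_j . \tag{9}$$

Let $G_j$ be the plane spanned by $u_j$ and $w_j$, and let $G$ be the orthogonal complement of all these planes. Each of these spaces is invariant under $K$ and the $P_l$. On $G$, the operator $K$ is self-adjoint with spectrum $\{\gamma,1\}$.

**Upper bounds.** Fix $l\ge j_0$. Define $B'=P_lK^{-1}$ separately on $G$ and on each $G_j$. It vanishes on $G_j$ for $j\ge l$. Then $B'K=P_l$ and $e(B')=\delta_l$. By (8),

$$\|B'\|_{HS}^2\le C\Big(2^l+\sum_{j<l}\eta_j^{-2}\Big)\le C\eta_l^{-2}.$$

Let $B$ agree with $B'$, except on the planes $G_j$ with $l/a<j<l$, where we put $Bu_j=0$ and $Bw_j=u_j/(\gamma\epsilon_j)$. On these planes $BKu_j=u_j$ and $BKw_j=u_j/\epsilon_j$, while $P_lw_j=0$ because $j'>l$. Hence

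$$BK-P_l=\sum_{l/a<j<l}\epsilon_j^{-1}\langle w_j,\cdot\rangle u_j .$$

For these $j$ we have $\epsilon_j^{-1}2^{-j'\sigma}\le\delta_j^a\le\delta_l$, so $e(B)\le2\delta_l$. By (8) again,

$$\|B\|_{HS}^2\le C\Big(2^l+\sum_{j\le l/a}\eta_j^{-2}+\sum_{j<l}\epsilon_j^{-2}\Big)\le C\epsilon_l^{-2}.$$

Now (5) gives $\mathcal R^{(1)}_n\le C(\delta_l^2+\delta_l^{2-2a}/n)$, which is $O(n^{-1/a})$ when $\delta_l^{2a}\asymp1/n$. By Theorem 6, $\rho(n)=O(n^{-1/a})$ as well. Then (6) bounds both $\mathcal R^{(2)}_n$ and $\mathcal R_n^{pair}$ by

$$C\big(\delta_l^2+\delta_l^{2-2b}/n+n^{-1/a}\big),$$

which is $O(n^{-1/b})$ when $\delta_l^{2b}\asymp1/n$.

**Lower bounds.** By (8) and (9), the map with the single column $\delta_ju_j/2$ is $\delta_j^{-2a}$-admissible. So $\rho(\delta_j^{-2a})\ge\delta_j^2/4$, and Theorem 6 gives $\mathcal R^{(1)}_n\ge cn^{-1/a}$.

Next let $j\ge j_0$ be minimal with $n\delta_j^{2b}\le1$. For $k\in\{j,j+1\}$, put

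$$h=c_1\delta_j\,(u_j\otimes u_k-\epsilon_j\epsilon_k\,w_j\otimes w_k).$$

Then $\|h\|\ge c_1\delta_j$. For $c_1$ small enough,

$$\|h\|_\sigma\le Cc_1\big(1+\delta_j\epsilon_j^2\delta_j^{1-2a}\big)=2Cc_1\le c_0 .$$

In $\tilde h=(K\otimes K)h$, the terms in $w_j\otimes w_k$ cancel:

$$\tilde h=c_1\gamma^2\delta_j\big(\eta_j\eta_k\,u_j\otimes u_k+\eta_j\epsilon_k\,u_j\otimes w_k+\epsilon_j\eta_k\,w_j\otimes u_k\big).$$

Thus $\|\tilde h\|\le C\delta_j\epsilon_j\eta_j=C\delta_j^b$, and $n\|\tilde h\|^2\le C$.

We compare $\pi=1+h$ with $\pi=1$. By Le Cam's two-point bound (Tsybakov (2009), Theorem 2.2), if the Kullback-Leibler divergence between the two laws of the data is bounded, the minimax risk is at least $c\|h\|^2\ge cn^{-1/b}$.

For $\mathcal R^{pair}_n$, take $k=j$, so that $h$ is symmetric. The divergence is $n\iint(1+\tilde h)\log(1+\tilde h)\le n\|\tilde h\|^2$.

For $\mathcal R^{(2)}_n$, take $k=j+1$. Then $h$ and $\tilde h$ are supported in $I_j\times I_{j+1}$, so $h(x,y)h(y,z)=0$, and likewise for $\tilde h$. In the expansion of $\prod_i(1+h(x_i,x_{i+1}))$, only products over disjoint pairs of variables survive. Therefore

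$$K^{\otimes n}\prod_{i<n}\big(1+h(x_i,x_{i+1})\big)=\prod_{i<n}\big(1+\tilde h(y_i,y_{i+1})\big).$$

So $Y$ is itself a stationary Markov chain, with uniform marginals and transition density $1+\tilde h$. The divergence is again at most $n\|\tilde h\|^2$. ■

### 3.4 Proof of Proposition 9.

Let $H_j=(P_{j+1}-P_j)H$. For large $j$, only the wavelets straddling $1/2$ contribute, so $H_j=\Psi(2^j(\cdot-1/2))$ for a fixed function $\Psi$. This function is nonzero, since $H$ is discontinuous and so belongs to no $V_l$. Hence $\|H_j\|=c2^{-j/2}$ for large $j$, with $c>0$.

**Upper bounds.** A centered $g$ satisfies $g=2Kg+\langle g,H\rangle H$. Taking the inner product with $H_l$, for $l$ large, gives

$$|\langle g,H\rangle|\le C2^{l/2}\big(2^{-l\sigma}\|\Lambda g\|+\|Kg\|\big).$$

So every $t$-admissible $U$ satisfies

$$\|U\|_{HS}\le\|(I-P_l)U\|_{HS}+2\|P_lKU\|_{HS}+|U^*H|\le C2^{l/2}\big(2^{-l\sigma}+t^{-1/2}\big).$$

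Choosing $2^{2l\sigma}\asymp t$ gives $\rho(t)\le Ct^{-1/a}$. Theorem 7 now yields the upper bounds.

**Lower bounds.** For large $l$, put

$$\delta=2^{-l(\sigma-1/2)},\qquad u=P_lH,\qquad w=P_{\lceil al\rceil}H-u .$$

Note that $2^{-l/2}=\delta^{a-1}$. The functions $u$ and $w$ are centered, orthogonal and uniformly bounded, and $\|u\|\asymp1$. From the size of the $H_j$ and from $KH=0$,

$$\|\Lambda u\|\le C\delta^{-1},\qquad\|\Lambda w\|\le C\delta^{-a},\qquad\|w\|+\|Ku\|\le C\delta^{a-1},\qquad\|K(u+w)\|\le C\delta^{a(a-1)} .$$

The single column $c\delta u$ shows that $\rho(\delta^{-2a})\ge c\delta^2$. This gives the bound for $f$.

Let $g=c_1\delta(u\otimes u-w\otimes w)$. For $c_1$ small enough, $\|g\|_\sigma\le c_0$, and $\|g\|\asymp\delta$. The identity

$$u\otimes u-w\otimes w=(u+w)\otimes u-w\otimes(u+w)$$

gives $\|(K\otimes K)g\|\le C\delta^{a^2}$. We also have $\sup_x\|Kg(\cdot,x)\|\le C\delta^a$.

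Apply Lemma 15 with $h=\zeta g$, where $\zeta$ is scalar, and $\kappa=C\delta^a$. Since $a<2$,

$$\Xi\le C(\delta^{2a^2}+\delta^{4a})\le C\delta^{2a^2}.$$

Choosing $\delta^{2a^2}\asymp1/n$, Lemma 14 gives $\mathcal R^{rev}_n\ge c\delta^2\ge cn^{-1/a^2}$. ■

### 3.5 Proof of Theorem 10.

By Theorem 6, $\rho(t)\le Ct^{-1/a}$, and $a>1$ by (3). Lemma 2 gives $e(A_i)\le C2^{-i}$ and $\|A_i\|_{HS}\le C2^{(a-1)i}$, and these bounds also hold for $i=-1$.

**The three-step density.** Identify kernels with integral operators, and let $f^{-1}$ denote multiplication by $1/f$. Then $F_3=Ff^{-1}Ff^{-1}F$, so

$$\|(\Lambda\otimes\Lambda)F_3\|\le\|(\Lambda\otimes I)F\|\,\|f^{-1}Ff^{-1}\|_{op}\,\|(I\otimes\Lambda)F\|\le R^3/\chi^2 .$$

The operator $\mathbf B$ of Algorithm 5 satisfies $\|\mathbf B\|_{HS}\le C(l+1)2^{(a-1)l}$ and

$$\mathbf B(K\otimes K)-I=\sum_{i=0}^l(A_i-A_{i-1})K\otimes(A_{l-i}K-I)+(A_lK-I)\otimes I .$$

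Composed with $\Lambda^{-1}\otimes\Lambda^{-1}$, each term on the right has operator norm at most $C2^{-l}$. By Lemma 12,

$$E\|\hat F_3[\mathbf B]-F_3\|^2\le C(l+1)^2\big(4^{-l}+4^{(a-1)l}/n\big)\le Cv_n .$$

By reversibility, $Q=F/(f\otimes f)^{1/2}$ is a self-adjoint operator, and $Q^3$ has kernel $F_3/(f\otimes f)^{1/2}$. The function $F_3$ is bounded, both $f$ and $\hat f$ lie between positive constants, and $E\|\hat f-f\|^2\le Cv_n$. It follows that

$$E\|Z-Q^3\|_{HS}^2\le Cv_n .$$

**The cube root.** The function $\varphi$ is Lipschitz with constant $\tau^{-2}$. By a classical argument, this property passes to Hilbert-Schmidt norms. Indeed, if $(z_i,\phi_i)$ and $(z_j',\phi_j')$ are complete eigensystems of $Z$ and $Q^3$, then

$$\|\varphi(Z)-\varphi(Q^3)\|_{HS}^2=\sum_{i,j}\big(\varphi(z_i)-\varphi(z'_j)\big)^2\langle\phi_i,\phi'_j\rangle^2\le\tau^{-4}\|Z-Q^3\|_{HS}^2 .$$

Let $\lambda_i$ be the eigenvalues of $Q$, in decreasing order of modulus. For $k\ge J$, the operator $f^{-1/2}P_kFf^{-1/2}$ has rank at most $2^k$ and lies within $C2^{-k\sigma}$ of $Q$ in Hilbert-Schmidt norm. Therefore $\sum_{i>2^k}\lambda_i^2\le C2^{-2k\sigma}$, and

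$$\|\varphi(Q^3)-Q\|_{HS}^2\le\sum_i\min(\lambda_i^2,\tau^2)\le2^k\tau^2+C2^{-2k\sigma}.$$

Choose $2^k\asymp v_n^{-1/(6\sigma+2)}$, so that $\tau^2\asymp2^{-k(2\sigma+1)}$. Then

$$E\|\hat Q-Q\|^2\le C\big(2^{k(4\sigma+2)}v_n+2^{-2k\sigma}\big)\le Cv_n^{\sigma/(3\sigma+1)} .$$

Finally, $\pi(x,y)=Q(x,y)(f(y)/f(x))^{1/2}$ with $Q$ bounded, so

$$\|\hat\pi-\pi\|\le C\big(\|\hat Q-Q\|+\|\hat f-f\|\big).$$

Since $\sigma/(3\sigma+1)>1/4$, this proves the first assertion. The second follows by taking the kernel of Theorem 8 with $b=a^2$. ■
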